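# Beyond the HulC: The Number of Batches Needed for Each Order of Coverage Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The HulC turns $\lceil\log_2(2/\alpha)\rceil$ independent estimates with median bias $\Delta$ into a confidence interval whose coverage differs from $1-\alpha$ by $O(\Delta^2)$. We study how far this can be improved by bounded, possibly randomized, confidence sets. We assume only that the estimates are independent, have median bias at most $\Delta$ and have no atom at the target, and we count over-coverage as error. A coverage error of $O(\Delta^{2k})$ from $B$ estimates requires $\alpha\ge W(B,k)$, where $W(B,k)$ is Wendel's probability that the convex hull of $B$ symmetric random points in $\mathbb R^k$ misses the origin. For a fixed procedure, this remains true if the estimates are exactly normal with unknown, unequal variances. For intervals, we determine the smallest feasible $\alpha$ up to an absolute constant factor for every $B\ge 2k$. It is of order $kW(B,k)$ when $k\le B/3$, and it is attained by an interval between two randomly chosen order statistics. At the 95% level, an interval with error $O(\Delta^4)$ needs exactly eleven estimates. Finally, an interval that always contains a symmetric function of the estimates, such as their mean or median, cannot improve on the order $\Delta^2$ for any fixed $B$.

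## 1 Introduction

Confidence intervals are commonly ranked by how quickly their coverage approaches the nominal level. The usual route to a small coverage error is an Edgeworth expansion, which calls for detailed knowledge of the estimator. When the estimator is a black box, one would like to know how much accuracy a weak assumption can buy, and how many evaluations of the estimator it costs.

The HulC of Kuchibhotla, Balakrishnan and Wasserman (2021) gives one answer. It computes the estimator on about $\log_2(2/\alpha)$ disjoint batches and reports the range of the results. If each estimate has median bias at most $\Delta$, then the terms linear in $\Delta$ cancel and the coverage error is $O(\Delta^2)$. A Berry–Esseen bound of order $n^{-1/2}$ thus becomes a coverage error of order $n^{-1}$.

Later work has kept the exponent two. Paul and Kuchibhotla (2024) shorten the interval by using more batches and inner order statistics, with the same quadratic bound. Jain and Kuchibhotla (2023) prove a quadratic bound for rectangular hulls. Median bias reduction (for example, Benussi et al., 2026) makes $\Delta$ smaller by using the structure of a model. He and Lam (2021) expand the coverage of $t$-intervals based on a fixed number of batches, under Edgeworth assumptions. Minimax coverage error is studied by Hall and Jing (1995) for a mean and by Calonico, Cattaneo and Farrell (2022) for local polynomial intervals. We know of no earlier result on the least number of batches needed for a given power of $\Delta$.

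Here we find that number, up to a constant factor in $\alpha$. It is governed by a formula that Kuchibhotla et al. (2021) use for a different purpose. By the theorem of Wendel (1962), the convex hull of $B$ independent, symmetrically distributed points in general position in $\mathbb R^k$ misses the origin with probability
$$W(B,k)=2^{1-B}\sum_{i=0}^{k-1}\binom{B-1}{i}.$$
We show that accuracy of order $2k$ for a *scalar* parameter needs at least as many batches as the convex hull needs in dimension $k$. When this number is large, intervals achieve that accuracy with $1+o(1)$ times as many.

Several of our tools are classical. The polynomial behind the bound $W$ is the one in Rao's (1947) inequality for orthogonal arrays. It also bounds the probability that bits with limited independence all equal one (Benjamini, Gurel-Gurevich and Peled, 2012; Peled, Yadin and Yehudayoff, 2011). The passage from normal observations to signs uses a completeness argument in the manner of Lehmann and Stein (1949). Ramsey's theorem is a standard way to reduce algorithms to comparisons (Moran, Snir and Manber, 1985), and randomized order statistic intervals are known for quantiles (Zieliński and Zieliński, 2005). Our construction is related to small-error polynomial approximation of the AND function (Kahn, Linial and Samorodnitsky, 1996; Buhrman et al., 1999). The main new work concerns the requirement that the confidence set be an interval, which changes the extremal problem and its answer.

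Section 2 gives lower bounds and shows in what senses the HulC is optimal. Section 3 describes the higher-order intervals and states the main theorem. Section 4 contains two applications, and Section 5 lists what remains open. All proofs are in the supplement, whose sections carry the prefix "S."

## 2 Limits on Coverage Accuracy

### 2.1 Setting

Fix $\alpha\in(0,1)$ and $B\ge1$. A *procedure* $\mathcal C$ measurably maps $y\in\mathbb R^B$, together with independent randomization, to a bounded set $\mathcal C(y)\subset\mathbb R$. It is an *interval procedure* if this set is always an interval, possibly empty. We require neither equivariance nor any quantitative bound on the width.

The procedure is applied to independent estimators $\widehat\theta_1,\dots,\widehat\theta_B$ of $\theta_0\in\mathbb R$ that satisfy
$$\mathbb P(\widehat\theta_j=\theta_0)=0,\qquad \big|\mathbb P(\widehat\theta_j<\theta_0)-\tfrac12\big|\le\Delta,\qquad 1\le j\le B.\tag{1}$$
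Its coverage error is
$$\mathrm{Err}(\mathcal C;\Delta):=\sup\Big|\mathbb P\big(\theta_0\notin\mathcal C(\widehat\theta_1,\dots,\widehat\theta_B)\big)-\alpha\Big|,$$
where the supremum is over all $\theta_0$ and all laws satisfying (1). We say that **order $m$ is attainable** if there are procedures $\mathcal C_\Delta$ with $\mathrm{Err}(\mathcal C_\Delta;\Delta)=O(\Delta^m)$ as $\Delta\to0$. This definition lets the procedure depend on $\Delta$, although the ones we construct do not.

**Remark 2.1.** Restricting (1) to identically distributed estimators lowers the smallest possible error by a factor of at most $(2e)^B$; see Section S.1. Every statement below about attainable orders therefore holds for i.i.d. estimators as well. ⋄

### 2.2 A lower bound for all bounded confidence sets

Define
$$R(B,2k-1):=W(B,k),\qquad R(B,2k):=2^{-B}\sum_{i=0}^{k}\binom Bi.$$

**Theorem 1.** *Let $\mathcal C$ be any procedure and let $m\ge0$ be an integer.*

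*(a) For every $\Delta\in(0,1/2]$,*
$$\mathrm{Err}(\mathcal C;\Delta)\ \ge\ \big(R(B,m)-\alpha\big)\,\Delta^m.$$
*In particular, order $2k$ is attainable only if $\alpha\ge W(B,k)$.*

*(b) Let $\widehat\theta_j\sim N(\theta_0+\delta_j\sigma_j,\sigma_j^2)$ be independent. Suppose that for each fixed $\theta_0\in\mathbb R$ and $\sigma\in(0,\infty)^B$ the miscoverage of $\mathcal C$ is $\alpha+o(\|\delta\|^m)$ as $\delta\to0$. Then $\alpha\ge R(B,m)$.*

At $\delta=0$, the model in part (b) is that of Ibragimov and Müller (2010). So the obstruction is present even for smooth, symmetric and unimodal laws.

**Remark 2.2.** The condition $\alpha\ge W(B,k)$ cannot be strengthened in general. For $k=1$ the HulC meets it. For $k=2$ and even $B\ge4$, take the hull and, with probability $2(B-1)/\binom{B}{B/2}$, delete the gap between the two middle estimates. At $\Delta=0$ the miscoverage is $2B/2^B=W(B,2)$. As a function of the signs of $\widehat\theta_j-\theta_0$, the conditional miscoverage is even and permutation symmetric. It is also uncorrelated with the squared sum of the signs, because $2(B^2-B)-2(B-1)B=0$. Hence this set has order four. ⋄

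### 2.3 Comparison with the HulC

The HulC with its bias parameter set to zero uses at most $B_\alpha:=\lceil\log_2(2/\alpha)\rceil$ batches.

**Proposition 1.**

*(a) Order two is attainable if and only if $B\ge B_\alpha$.*

*(b) With $B=B_\alpha$, every procedure has $\mathrm{Err}(\mathcal C;\Delta)\ge\alpha(B-3)\Delta^2/4$.*

*(c) Let $\alpha=2^{1-B}$, and let $\mathcal C$ be a fixed procedure with $\mathrm{Err}(\mathcal C;\Delta)=o(\Delta)$. For every $\Delta\le 1/2$, the supremum of its miscoverage under (1) is at least $(1/2-\Delta)^B+(1/2+\Delta)^B$.*

The quantity in (c) is the upper bound for the HulC in Lemma 1 of Kuchibhotla et al. (2021). At these levels the HulC is therefore exactly minimax among second-order accurate procedures, for all $\Delta$ at once.

For conventional intervals, extra batches do not improve the order. Call an interval procedure *centered* if there is a permutation symmetric function $\mu:\mathbb R^B\to\mathbb R$ such that $\mu(y)\in\mathcal C(y)$ whenever $\mathcal C(y)$ is nonempty. This class includes all intervals that contain the mean or the median of the estimates.

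**Theorem 2.** *For every $B$ and $\alpha$ there is $\kappa>0$ such that, for all sufficiently small $\Delta$, every centered interval procedure has $\mathrm{Err}(\mathcal C;\Delta)\ge\kappa\Delta^2$.*

## 3 Higher-Order HulC

### 3.1 Intervals with a prescribed coverage profile

By Theorem 2, a more accurate interval must sometimes be off center. Let $N$ be the number of estimates below $\theta_0$. We prescribe the probability $c_j$ of covering $\theta_0$ when $N=j$. For a vector $c=(c_0,\dots,c_B)$, write $s(t):=c_{t+1}-c_t$ for its increments, and $s^+,s^-$ for their positive and negative parts. Call $c$ a *profile* if
$$c_j\ge0\ \text{ for all } j,\qquad c_0=c_B=0,\qquad \textstyle\sum_t s^+(t)\le1.$$

> **Algorithm 1: Confidence interval with a given profile (Higher-Order HulC)**
>
> **Input:** data, an estimation procedure, and a profile $c$.
>
> 1. Compute the estimator on $B$ disjoint batches, and sort the results as $\widehat\theta_{(1)}\le\dots\le\widehat\theta_{(B)}$.
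> 2. Draw $U$ uniformly from $[0,1]$ and set $I:=\{j:\sum_{t<j}s^-(t)<U\le\sum_{t<j}s^+(t)\}$.
> 3. If $I=\{l,\dots,u\}$, **return** $[\widehat\theta_{(l)},\widehat\theta_{(u+1)}]$. If $I$ is empty, **return** $\{\widehat\theta_1\}$.

Both partial sums in step 2 are nondecreasing in $j$, lie in $[0,1]$, and differ by $c_j$. So $I$ is a set of consecutive integers in $\{1,\dots,B-1\}$, and $\mathbb P(j\in I)=c_j$. Under (1), the output covers $\theta_0$ with conditional probability $c_N$. It always lies inside the hull of the estimates.

### 3.2 The threshold for intervals

For $B\ge2k$, put
$$\Gamma(B,k):=k\Big(1-\frac{2k}{B}\Big)\binom{B-1}{k-1}2^{1-B},\qquad A(B,k):=W(B,k)+\Gamma(B,k).$$
We always have $W\le A\le(k+1)W$. If $k\le B/3$, the last term of $W$ is at least $W/2$, and so $A\ge kW/6$. The following is our main result.

**Theorem 3.** *There are absolute constants $0<\kappa_1<\kappa_2$ such that the following hold for all $k\ge1$, $B\ge2k$ and $\alpha\in(0,1)$.*

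*(a) If $\alpha\ge\kappa_2A(B,k)$, there is a profile, depending only on $(B,k,\alpha)$, for which the output $\widehat{\mathrm{CI}}$ of Algorithm 1 satisfies, under (1) and for every $\Delta\le1/2$,*
$$\big|\mathbb P(\theta_0\notin\widehat{\mathrm{CI}})-\alpha\big|\ \le\ \alpha\binom{B}{2k}(2\Delta)^{2k}(1+2\Delta)^{B-2k}.\tag{2}$$

*(b) If $\alpha<\kappa_1A(B,k)$, then*
$$\liminf_{\Delta\to0}\ \Delta^{-(2k-1)}\inf_{\mathcal C}\mathrm{Err}(\mathcal C;\Delta)>0,$$
*where the infimum is over all interval procedures. In particular, intervals cannot attain order $2k$.*

For $k=1$, the right side of (2) is the bound in Theorem 2 of Kuchibhotla et al. (2021). Like that bound, it is proportional to $\alpha$. The profile in (a) comes from one least squares projection; see Section S.4.

### 3.3 The number of batches

Let $B^*(\alpha,k)$ be the least $B$ for which intervals attain order $2k$. Let $B_W(\alpha,k)$ be the least $B$ with $W(B,k)\le\alpha$. The latter is the number of symmetric estimates that the convex hull needs in $\mathbb R^k$.

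**Corollary 1.** *Let $\alpha\le1/2$.*

*(a) We have $B^*\ge B_W$, and $B^*/B_W\to1$ as $B_W\to\infty$, uniformly in $\alpha$ and $k$.*

*(b) For fixed $k$ and all sufficiently small $\alpha$,*
$$B^*(\alpha,k)=\log_2\frac1\alpha+(k-1)\log_2\log_2\frac1\alpha+\log_2\frac{k}{(k-1)!}+O(1),$$
*where the $O(1)$ term is bounded by an absolute constant.*

*(c) For fixed $\alpha<1/2$ and $k\to\infty$, the difference $B^*(\alpha,k)-2k$ is of exact order $\sqrt k$.*

At small levels, each further factor $\Delta^2$ thus costs about $\log_2\log_2(1/\alpha)$ additional batches.

## 4 Applications

### 4.1 The 95% level

At $\alpha=0.05$, order two needs six batches by Proposition 1.

**Proposition 2.** $B^*(0.05,2)=11$.

With eleven batches, the following rule has order four. Report
$$[\widehat\theta_{(1)},\widehat\theta_{(11)}],\qquad[\widehat\theta_{(1)},\widehat\theta_{(5)}],\qquad[\widehat\theta_{(7)},\widehat\theta_{(11)}]\tag{3}$$
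with probabilities $41/43$, $1/43$ and $1/43$. It satisfies (2) with $k=2$ and $\alpha=191/5504\approx0.0347$. Scaling its profile down gives any larger $\alpha$.

### 4.2 Estimators with a Berry–Esseen bound

Suppose the data are independent, and the estimator computed from $m$ observations has no atom at $\theta_0$ and has median bias $O(m^{-1/2})$. Fix $\alpha$ and $k$, choose $B$ as in Theorem 3(a), and split $n$ observations evenly. By (2), the coverage error is $O(n^{-k})$. In particular, the rate $n^{-3}$ that Kuchibhotla et al. (2021) obtain through median bias reduction is available without changing the estimator, at the cost of more batches.

## 5 Conclusions and Future Directions

When only the median bias is known, the HulC uses the fewest batches compatible with second-order accuracy, and no centered interval has a higher order. Other intervals attain every even order, and Theorem 3 gives the cost up to a constant factor in the level.

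The higher-order intervals mark the limit of what is possible, and we do not propose them as a default. They are calibrated by occasionally reporting an off-center or degenerate interval, and Theorem 2 shows that some such device is unavoidable. A user who is content with conservative coverage has no need of it.

We have not determined the threshold for intervals at odd orders, or the best constants in Theorem 3. Our lower bounds also do not cover estimators whose limit law is known up to one common scale. It would be useful to know how many batches that extra information saves.

---

# Supplement

Throughout, we write
$$M:=B-1,\qquad r:=B-2k,\qquad x_t:=M-2t,\qquad w(j):=\binom Bj2^{-B},\qquad v(t):=\binom Mt2^{-M}.$$
The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. A function on $\{0,\dots,M\}$ is *even* or *odd* according to its behavior under $t\mapsto M-t$.

In this notation $W=\sum_{i<k}v(i)$ and $\Gamma=(kr/B)\,v(k-1)$. At least $r$ values of $v$ are as large as $v(k-1)$, so $\Gamma\le1$. By the central limit theorem,
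$$W\gtrsim1\quad\text{if } r<10\sqrt B.\tag{E.1}$$

We also use the Fejér polynomial $S_d$, of degree $d-1$, defined by $S_d(\sin^2\omega)=\sin^2(d\omega)/(d\sin\omega)^2$. For $y\in[0,1]$,
$$S_d(0)=1,\qquad 0\le S_d(y)\le\min\{1,1/(d^2y)\},\qquad S_d(y)\ge4/\pi^2\ \text{ if } y\le d^{-2}.\tag{E.2}$$

## S.1 Proofs of Theorem 1 and Remark 2.1

For $z\in\{-1,1\}^B$ write $z_T=\prod_{j\in T}z_j$, and let $\mathbb E_z$ denote the uniform average. Define $P$ by
$$P(z)\propto\Big(\sum_{|T|\le k}z_T\Big)^2\quad(m=2k),\qquad P(z)\propto(1+z_B)\Big(\sum_{T\subset\{1,\dots,M\},\,|T|<k}z_T\Big)^2\quad(m=2k-1),$$
normalized so that $\mathbb E_zP=1$. Then $P\ge0$ and $P$ has degree at most $m$. Orthonormality of the $z_T$ gives $2^{-B}P(\mathbf 1)=R(B,m)$.

**Part (a).** Fix $\epsilon>0$. The set $\mathcal C(0,\dots,0)$ is bounded, so some $\theta_0>0$ lies outside it with probability at least $1-\epsilon$. Put $\widehat\theta_j=\theta_0(1-z_j)$, and let $\varphi(z)$ be the conditional miscoverage. Then $\varphi(\mathbf 1)\ge1-\epsilon$.

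Extend $\varphi$ multilinearly to $[-1,1]^B$. If the $z_j$ are independent with means $u_j$, the miscoverage is $\varphi(u)$. Condition (1) holds when all $|u_j|\le2\Delta$. Therefore
$$h(\rho):=\mathbb E_z\big[(\varphi(\rho z)-\alpha)P(z)\big]$$
satisfies $|h|\le\mathrm{Err}(\mathcal C;\Delta)$ on $[-2\Delta,2\Delta]$. By orthogonality, $h$ is a polynomial of degree at most $m$. The extremal property of the Chebyshev polynomial $T_m$ now gives
$$(1-\epsilon)R(B,m)-\alpha\le h(1)\le T_m\big(1/(2\Delta)\big)\,\mathrm{Err}(\mathcal C;\Delta)\le\Delta^{-m}\,\mathrm{Err}(\mathcal C;\Delta).$$
Let $\epsilon\to0$.

**Part (b).** Fix $\theta_0>1$ and let $\varphi_{\theta_0}(y)=\mathbb P(\theta_0\notin\mathcal C(y))$. Write $y_j=\theta_0-z_ja_j$ with $a_j>0$, and set $g_T(a)=\mathbb E_z[(\varphi_{\theta_0}(y)-\alpha)z_T]$.

The miscoverage minus $\alpha$ is smooth in $\delta$, and its derivatives of order at most $m$ vanish at $0$. Differentiating once in each $\delta_j$ with $j\in T$ shows that, for $|T|\le m$ and all $\sigma$,
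$$\int_{(0,\infty)^B}g_T(a)\prod_{j\in T}a_j\ \exp\Big(-\sum_j\frac{a_j^2}{2\sigma_j^2}\Big)\,da=0.$$
By uniqueness of Laplace transforms, $g_T=0$ almost everywhere. Hence, for almost every $a$,
$$\alpha=\mathbb E_z[\varphi_{\theta_0}(y)P(z)]\ge R(B,m)\,\varphi_{\theta_0}(\theta_0\mathbf 1-a).$$
It follows that $\alpha\ge R(B,m)\int_{[0,1]^B}\varphi_{\theta_0}(y)\,dy$. The integral tends to $1$ as $\theta_0\to\infty$, because each $\mathcal C(y)$ is bounded. ∎

**Remark 2.1.** Permuting the inputs of $\mathcal C$ at random does not change its coverage under i.i.d. laws. After this symmetrization, the miscoverage minus $\alpha$ is a symmetric multilinear form $\Phi$ in the laws $\nu_1,\dots,\nu_B$ of the estimators. Let $\bar\nu_T$ be the average of the $\nu_j$ with $j\in T$. It also satisfies (1). By polarization,
$$\Phi(\nu_1,\dots,\nu_B)=\frac1{B!}\sum_{T\neq\emptyset}(-1)^{B-|T|}|T|^B\,\Phi(\bar\nu_T,\dots,\bar\nu_T).$$
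The absolute values of the coefficients sum to at most $2^BB^B/B!\le(2e)^B$. ∎

## S.2 Proof of Proposition 1

Necessity in (a) is Theorem 1(a) with $m=1$, and the HulC gives sufficiency. Part (b) is the case $m=2$, because $R(B,2)=(B+1)2^{-B}$ and $2^{-B_\alpha}>\alpha/4$.

For (c), take $\varphi$ as in the proof of Theorem 1(a). The assumption gives $\mathbb E_z\varphi=\alpha$ and $\mathbb E_z[\varphi z_j]=0$ for each $j$. So $\varphi/2$ is a probability vector on the cube with uniform marginals, and its mass at $\mathbf 1$ lies in $[(1-\epsilon)/2,1/2]$. For each $j$, the other points with $z_j=1$ carry mass at most $\epsilon/2$. Hence $\varphi(-\mathbf 1)\ge1-B\epsilon$. Take all $u_j=2\Delta$ and let $\epsilon\to0$. ∎

## S.3 Reduction to order statistics and proof of Theorem 2

For $c\in\mathbb R^{B+1}$, let $\beta_c(p)=\sum_jc_j\binom Bjp^j(1-p)^{B-j}$. Call $c$ *$q$-flat* if $\beta_c(p)=1-\alpha+O(|p-1/2|^q)$.

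**Lemma 1.** *A vector $c$ is $q$-flat if and only if $\sum_jw(j)c_j=1-\alpha$ and*
$$\sum_{t=0}^Ms(t)v(t)Q(t)=0\quad\text{for all polynomials } Q \text{ of degree at most } q-2.\tag{E.3}$$
*In that case $\sum_jw(j)c_jP(j)=(1-\alpha)\sum_jw(j)P(j)$ whenever $\deg P\le q-1$.*

*Proof.* Substituting $\zeta=p/(1-p)$ shows that $\sum_ja_j\binom Ljp^j(1-p)^{L-j}$ vanishes to order $q$ at $p=1/2$ exactly when $\sum_ja_j\binom Lj\zeta^j$ does so at $\zeta=1$. The latter means that $\sum_ja_j\binom LjP(j)=0$ whenever $\deg P<q$. Apply this to $\beta_c-(1-\alpha)$, and with $q-1$ in place of $q$ to $\beta_c'(p)=B\sum_ts(t)\binom Mtp^t(1-p)^{M-t}$. ∎

**Lemma 2.** *Suppose $\Delta_i\to0$ and $\mathcal C_i$ are interval procedures with $\mathrm{Err}(\mathcal C_i;\Delta_i)=o(\Delta_i^{q-1})$. Then there is a $q$-flat $c\in[0,1]^{B+1}$ with $c_B=0$ and $\sum_ts^-(t)\le1$. If the $\mathcal C_i$ are centered, then $c$ can be taken unimodal.*

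*Proof.* Fix $\mathcal C=\mathcal C_i$ and permute its inputs at random. This does not increase the error, and it preserves centering.

Fix $\epsilon>0$. Given positive integers $n_0<\dots<n_B$, consider the vector whose $j$th entry is the probability that $\mathcal C$, applied to the other $B$ integers, covers $n_j$. Round this vector to a grid of mesh $\epsilon$. By Ramsey's theorem, there are an infinite set $\mathcal H$ of positive integers and a vector $c\in[0,1]^{B+1}$ such that all these vectors formed within $\mathcal H$ are entrywise within $\epsilon$ of $c$.

Choose $\vartheta_0<y_1<\vartheta_1<\dots<y_B<\vartheta_B$ in $\mathcal H$. Since $\mathcal C(y)$ is an interval, the sequence $\mathbf 1\{\vartheta_j\in\mathcal C(y)\}$ steps down at most once. Taking expectations gives $\sum_ts^-(t)\le1+2B\epsilon$. If $\mathcal C$ is centered, then $\vartheta\mapsto\mathbb P(\vartheta\in\mathcal C(y))$ is unimodal, so $c$ is within $\epsilon$ of a unimodal vector. Letting $\vartheta_B\to\infty$ gives $c_B\le\epsilon$.

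Next take $\theta_0\in\mathcal H$, together with $B$ elements of $\mathcal H$ below it and $B$ above it. Let $\widehat\theta_j$ equal the $j$th lower element with probability $p$, and the $j$th upper element otherwise. The coverage is within $\epsilon$ of $\beta_c(p)$.

Let $\epsilon\to0$ along a subsequence. We obtain a vector $c^{(i)}$ that has all the stated properties except flatness, and that satisfies
$$|\beta_{c^{(i)}}(p)-(1-\alpha)|\le\mathrm{Err}(\mathcal C_i;\Delta_i)\qquad\text{for }|p-1/2|\le\Delta_i.$$
All norms on polynomials of degree at most $B$ are equivalent. After rescaling, this shows that the $l$th Taylor coefficient of $\beta_{c^{(i)}}-(1-\alpha)$ at $1/2$ is $o(\Delta_i^{q-1-l})$. Any limit point of $c^{(i)}$ is therefore $q$-flat. The other properties define closed sets. ∎

**Proof of Theorem 2.** If the theorem fails, Lemma 2 gives a unimodal, 3-flat $c$ with $c_B=0$. Let $j_0$ be a mode and take $Q(t)=j_0-1/2-t$ in (E.3). Every term of the sum is nonnegative and $Q$ has no integer root, so $s=0$. Then $c=0$, which contradicts $\alpha<1$. ∎

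The next lemma is the source of our remaining lower bounds.

**Lemma 3.** *Let $c$ be $2k$-flat, with $c_B=0$ and $\sum_ts^-(t)\le1$. Let $P$ and $Q$ be polynomials with $\deg P\le2k-1$, $\sum_jw(j)P(j)=1$ and $\deg Q\le2k-2$. If*
$$F(t):=\sum_{j\le t}w(j)P(j)+v(t)Q(t)\ge0\qquad(0\le t\le M),$$
*then $\alpha\ge1-\max_tF(t)$.*

*Proof.* We have $c_j=-\sum_{t\ge j}s(t)$. By Lemma 1,
$$1-\alpha=\sum_jw(j)P(j)c_j=-\sum_ts(t)F(t)\le\sum_ts^-(t)F(t)\le\max_tF(t).\qquad∎$$

## S.4 Proof of Theorem 3(a)

**Step 1: a $2k$-flat profile satisfies (2).** Let $z_j$ be the sign of $\theta_0-\widehat\theta_j$. The conditional miscoverage $\varphi(z)=1-c_N$ is nonnegative and permutation symmetric, with mean $\alpha$. So $\varphi(z)=\sum_T\varphi_{|T|}z_T$, where $\varphi_0=\alpha$ and $|\varphi_l|\le\alpha$. Flatness gives $\varphi_l=0$ for $1\le l<2k$. The $z_j$ are independent with $|\mathbb Ez_j|\le2\Delta$, so the error is at most $\alpha\sum_{l\ge2k}\binom Bl(2\Delta)^l$. This implies (2), because $\binom B{2k+i}\le\binom B{2k}\binom{B-2k}i$.

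**Step 2: correcting the profile of the hull.** We work in $\mathbb R^{\{0,\dots,M\}}$ with the standard inner product and unit vectors $e_t$. Put
$$V_\ell:=\Big\{t\mapsto\tbinom MtQ(t):\ \deg Q\le\ell\Big\}.$$
This space is invariant under $t\mapsto M-t$. Suppose that
$$f\text{ is odd},\qquad e_0-e_M-f\perp V_{2k-2},\qquad \alpha\ge2^{-M}+\|f\|_1.\tag{E.4}$$
Write $\epsilon=\|f\|_1<1$, and let $\tilde c_j=\sum_{t<j}(e_0-e_M-f)(t)$. Since $\sum_tf(t)=0$, we have $\tilde c_0=\tilde c_B=0$, and $\tilde c_j\ge1-\epsilon/2$ for the other $j$. The positive increments of $\tilde c$ sum to at most $1+\epsilon/2$. Thus $\tilde c/(1+\epsilon/2)$ is a profile, and its mean under $w$ is at least $(1-2^{-M})(1-\epsilon)\ge1-\alpha$. Scale it down so that the mean is $1-\alpha$. By Lemma 1, the result is $2k$-flat.

Since $2^{-M}\le W$, it remains to find an $f$ that satisfies the first two conditions of (E.4) and has $\|f\|_1\lesssim\Gamma$. For $k=1$, take $f=0$. If $r<10\sqrt B$, then (E.1) makes part (a) vacuous once $\kappa_2$ is large. We therefore assume $k\ge2$ and $r\ge10\sqrt B$.

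**Step 3: three facts about $V_\ell$, for $\ell<M$.** First, the $M$th finite difference annihilates polynomials of degree below $M$. Counting dimensions gives
$$V_\ell^\perp=\{t\mapsto(-1)^tQ(t):\ \deg Q<M-\ell\}.\tag{E.5}$$

Second, every $g\in V_\ell$ satisfies
$$|g(0)|\le\eta_\ell\|g\|_2,\qquad\text{where }\ \eta_\ell^2:=\binom{2M}{\ell}\Big/\binom{2M}{M}.\tag{E.6}$$
To see this, consider functions of an $M$-element subset $X$ of a $2M$-element set. The indicators $\mathbf 1\{T\subset X\}$ with $|T|=\ell$ span a permutation invariant space of dimension at most $\binom{2M}\ell$. Summing over supersets shows that this space also contains the indicators with $|T|<\ell$. The orthogonal projection onto it has a constant diagonal, equal to at most $\eta_\ell^2$. If $g(t)=\binom MtQ(t)$ and $X_0$ is fixed, then the function $X\mapsto Q(|X\setminus X_0|)$ lies in this space. Its value at $X_0$ is $g(0)$ and its squared norm is $\sum_t\binom Mt^2Q(t)^2=\|g\|_2^2$. This proves (E.6).

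With $j=k-1$, the inequality $\binom{2j}j\ge4^j/(2\sqrt j)$ gives
$$\eta_{2k-2}^2=\frac{\binom Mj^2}{\binom{2j}j\binom{2M-2j}{M-j}}\le4\sqrt{kB}\;v(k-1)^2.\tag{E.7}$$

Third, every $g\in V_{2k-3}$ satisfies
$$\|g\|_1^2\le4L\|g\|_2^2,\qquad\text{where }\ L:=\sqrt{6Bk}.\tag{E.8}$$
Let $p_0,\dots,p_M$ be the orthonormal polynomials for counting measure on $\{0,\dots,M\}$. These are the discrete Chebyshev polynomials (Koekoek et al., 2010, Section 9.5). They satisfy $x_tp_j=a_{j+1}p_{j+1}+a_jp_{j-1}$, with $a_j^2=j^2(B^2-j^2)/(4j^2-1)$ and $a_B=0$. By (E.5), $(-1)^tg$ is a combination of the $p_j$ with $j\ge M-2k+3$. For these $j$ we have $a_j^2\le4Bk/3$. Hence $\sum_tx_t^2g(t)^2\le L^2\|g\|_2^2$. The Cauchy–Schwarz inequality now gives
$$\|g\|_1^2\le\sum_t(L^2+x_t^2)g(t)^2\ \sum_t\frac1{L^2+x_t^2}\le2L^2\|g\|_2^2\Big(\frac1{L^2}+\frac{\pi}{2L}\Big),$$
which proves (E.8).

**Step 4: the case $r>M/10$.** Let $f$ be the orthogonal projection of $e_0-e_M$ onto $V_{2k-3}$. It is odd. The residual is also odd, so it is orthogonal to the even function $\binom Mtx_t^{2k-2}$, and hence to all of $V_{2k-2}$.

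From $\|f\|_2^2=2f(0)$ and (E.6), we get $\|f\|_2\le2\eta_{2k-3}$. Also $\eta_{2k-3}^2\le(2k/B)\eta_{2k-2}^2$. By (E.7) and (E.8),
$$\|f\|_1^2\le128\sqrt6\,k^2v(k-1)^2.$$
Thus $\|f\|_1\le18k\,v(k-1)\lesssim\Gamma$.

**Step 5: the case $r\le M/10$.** Put $d=\lfloor M/(10r)\rfloor$, so that $1\le d\le r$, and put $\ell=2k-3+d<M$. Let $g$ be the projection of $e_0$ onto $V_\ell$, and let $S(t)=S_d(t/M)$. By (E.5),
$$e_0-Sg=S\cdot(e_0-g)\in V_{2k-2}^\perp.$$
So $f(t):=(Sg)(t)-(Sg)(M-t)$ satisfies the first two conditions of (E.4).

By (E.2), $\|S\|_2^2\lesssim1+M/d^2\lesssim r^2/M$. By (E.6), $\|g\|_2\le\eta_\ell$. Each of the $d-1$ steps from $\eta^2_{2k-2}$ to $\eta_\ell^2$ multiplies by at most $(M+r+1)/(M-r)\le1+4r/M$. Hence $\eta_\ell^2\lesssim Mv(k-1)^2$, by (E.7). We conclude that
$$\|f\|_1\le2\|S\|_2\|g\|_2\lesssim r\,v(k-1)\lesssim\Gamma.\qquad∎$$

## S.5 Proof of Theorem 3(b)

We will apply Lemma 3 to a weighted polynomial that is uniformly bounded but stays large near the endpoints. The next lemma constructs it. The proof is a discrete form of Sonin's energy argument (Szegő, 1975, Section 7.31), based on an identity of the type used by Dombrowski and Nevai (1986).

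**Lemma 4.** *Let $M\ge99$ and $m\ge0$ be integers, and suppose $\lambda:=M-2m\ge2\sqrt M$. There is a function $H$, equal to $v$ times an even polynomial of degree at most $2m+2$, such that for $0\le t\le M/2$:*

1. $H(t)\ge\lambda^2v(m)/4$;
2. $x_tH(t)\le22(2m+1)M$;
3. $H(t)\lesssim\sqrt{t(M-t)}+\lambda$.

*Proof.* Let $K$ be the orthonormal Krawtchouk polynomial of degree $m$ for the weight $v$, with $K(0)=\binom Mm^{1/2}$. We use the following standard facts (Koekoek et al., 2010, Section 9.11), the last of which follows from the three-term recurrence:
$$K(M-t)=(-1)^mK(t),\qquad tK(t-1)+(M-t)K(t+1)=\lambda K(t),$$
$$\sigma^2:=\sum_tx_t^2v(t)K(t)^2=m(M+1-m)+(m+1)(M-m)\le(2m+1)M.$$

*Definition of $H$.* Put $\psi_t=\sqrt{v(t)}K(t)$ and $b_t=\sqrt{t(M+1-t)}$, so that $b_{t+1}^2-b_t^2=x_t$. Set
$$u_t:=b_t\psi_{t-1}=\sqrt{v(t)}\,tK(t-1),\qquad u_t':=b_{t+1}\psi_{t+1}=\sqrt{v(t)}\,(M-t)K(t+1).$$
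Then $u_t+u'_t=\lambda\psi_t$. Define
$$D_t:=u_t'-u_t,\qquad E_t:=b_t^2(\psi_t^2+\psi_{t-1}^2)-\lambda b_t\psi_t\psi_{t-1},\qquad H(t):=D_t^2+E_t+E_{t+1}.$$
Direct substitution gives $E_t=b_t^2\psi_t^2-u_tu_t'$ and $E_{t+1}=b_{t+1}^2\psi_t^2-u_tu_t'$. Since $b_t^2+b_{t+1}^2=M+2t(M-t)$, the function $H/v$ is an even polynomial of degree at most $2m+2$. The same identities, with $E_0=0$, give
$$E_{t+1}=\sum_{j\le t}x_j\psi_j^2,\qquad D_t^2=4E_{t+1}+(\lambda^2-4b_{t+1}^2)\psi_t^2.\tag{E.9}$$
In particular, for $t\le M/2$ we have $0\le E_t\le E_{t+1}$ and $x_tE_{t+1}\le\sigma^2$.

*The turning point.* Let $\tau$ be the largest $t\le(M+1)/2$ with $2b_t\le\lambda$. Since $2\sqrt M\le\lambda\le M$, we have $1\le\tau\le(M-1)/2$. By (E.9),
$$D_t^2\le4E_{t+1}\qquad(\tau\le t\le M/2).\tag{E.10}$$
For smaller $t$, put $J_t=b_t(\psi_t-\psi_{t-1})$. Then $J_0=0$ and $J_{t+1}-J_t=(\lambda-b_t-b_{t+1})\psi_t$. By induction, both $J_t$ and $\psi_t$ are nonnegative and nondecreasing for $0\le t\le\tau$. Moreover $J_1=(\lambda-\sqrt M)\psi_0$, so $J_1^2\ge\lambda^2v(m)/4$. Using $\lambda<2b_{\tau+1}$,
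$$J_\tau^2=E_\tau+b_\tau(\lambda-2b_\tau)\psi_\tau\psi_{\tau-1}\le E_\tau+(b_{\tau+1}^2-b_\tau^2)\psi_\tau^2=E_{\tau+1}.$$
For $t<\tau$ we have $D_t=J_t+J_{t+1}+(b_{t+1}-b_t)\psi_t$. The last term is nonnegative, and its square is at most $x_t\psi_t^2\le E_{\tau+1}$. Therefore
$$J_1^2\le D_t^2\le9E_{\tau+1}\qquad(0\le t<\tau).\tag{E.11}$$

*Claim 1.* For $t<\tau$, use (E.11). For $t\ge\tau$, use $E_{t+1}\ge E_{\tau+1}\ge J_\tau^2\ge J_1^2$.

*Claim 2.* It suffices to show that $x_tD_t^2\le20\sigma^2$. This follows from (E.10) if $t\ge\tau$, and from (E.11) if $t<\tau$ and $x_t\le2x_\tau$.

Suppose that $x_t>2x_\tau$. At least $x_t/4$ indices $j$ have $x_t/2\le x_j\le x_t$. They all lie in $[t,\tau)$, where $\psi_j\ge\psi_t$. Hence $x_t^3\psi_t^2\le16\sigma^2$. Since $4b_{t+1}^2=(M+1)^2-(x_t-1)^2$, identity (E.9) gives $D_t^2\le4E_{t+1}+x_t^2\psi_t^2$. The claim follows.

*Claim 3.* Let $1\le t\le M/2$. We have $E_{t-1}\le E_t\le b_t(b_t+\lambda/2)(\psi_t^2+\psi_{t-1}^2)$. We also have $b_{t+2}-b_t\le(b_{t+2}^2-b_t^2)/(2b_t)\le x_t/b_t$. Therefore
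$$E_{t+1}\ge E_{t-1}+x_t(\psi_t^2+\psi_{t-1}^2)\ge E_{t-1}\Big(1+\frac{x_t}{b_t(b_t+\lambda/2)}\Big)\ge E_{t-1}\,\frac{b_{t+2}+\lambda/2}{b_t+\lambda/2}.$$
So $E_j/(b_{j+1}+\lambda/2)$ does not decrease as $j$ increases in steps of two, until $j$ reaches $(M/2-1,M/2+1]$. In that range $E_j\le M$ and $b_{j+1}\gtrsim M$. Thus $E_j\lesssim b_{j+1}+\lambda$ for all $j\le M/2+1$.

By (E.10) and (E.11), $H(t)\le11E_{\max\{t,\tau\}+1}$. The claim now follows from $b_{t+2}^2\le t(M-t)+2M$, together with $\tau(M-\tau)\le\lambda^2/4$ and $M\le\lambda^2/4$. ∎

**Proof of Theorem 3(b).** Suppose the limit inferior is zero. We must show that $\alpha\gtrsim W+\Gamma$. Theorem 1(a) gives $\alpha\ge W$, so it suffices to prove $\alpha\gtrsim\Gamma$. If $k\le2$, then $\Gamma\le2W$. If $r<10\sqrt B$, then $\Gamma\lesssim W$ by (E.1). We therefore assume $k\ge3$ and $r\ge10\sqrt B$, which forces $M\ge99$. Lemma 2 supplies a vector $c$ to which Lemma 3 applies.

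*Step 1: the choice of $Q$.* Put
$$d=\max\{1,\lfloor M/(10r)\rfloor\},\qquad m=k-2-d\ge0,\qquad y_t=4t(M-t)/M^2.$$
Then $\lambda=r+3+2d$ lies in $[r,2r]$, and Lemma 4 applies. The function $x_tH(t)S_d(y_t)$ is $v$ times an odd polynomial of degree at most $2k-3$. We claim that
$$0\le x_tH(t)S_d(y_t)\le\kappa_3kr\qquad(0\le t\le M/2)$$
for an absolute constant $\kappa_3$. If $r>M/10$, this follows from claim 2 of Lemma 4. If $r\le M/10$, then claim 3 and (E.2) give
$$H(t)S_d(y_t)\lesssim(M\sqrt{y_t}+r)\min\{1,1/(d\sqrt{y_t})\}\lesssim M/d+r\lesssim r,$$
and $x_t\le M\lesssim k$. Define $Q$ by
$$G(t):=v(t)Q(t):=\frac{x_tH(t)S_d(y_t)}{4\kappa_3kr}.$$
Then $G$ is odd, and $0\le G\le1/4$ on $[0,M/2]$.

Next, $v(m)\gtrsim(k/M)^2v(k-1)$. For $d=1$ this is immediate from $m=k-3$. For $r\le M/10$, the ratio $v(m)/v(k-1)$ is a product of $d+1\le M/(5r)$ factors, each at least $1-4r/M$, so it is bounded below. Claim 1 of Lemma 4 now gives
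$$G(t)\gtrsim\frac{Mr^2v(m)}{kr}\gtrsim\Gamma\qquad\text{whenever } x_t\ge M/20\text{ and }S_d(y_t)\ge4/\pi^2.\tag{E.12}$$

*Step 2: the choice of $P$.* We find $P\ge0$ of degree at most $2k-2$, with $P(j)=P(B-j)$ and $\sum_jw(j)P(j)=1$, such that $F_0(t):=\sum_{j\le t}w(j)P(j)\gtrsim\Gamma$ at every $t\le M/2$ not covered by (E.12).

If $r>M/10$, take $P=1$. Here $S_d=1$, so only the $t$ with $0\le x_t<M/20$ remain. We have $x_{k-1}=r+1>M/10$. The ratio $v(i+1)/v(i)=(M+x_i)/(M-x_i+2)$ is at least $1$ for $k-1\le i<t$, and at least $1.05$ for at least $M/40$ of these $i$. Hence
$$F_0(t)\ge v(t)/2\gtrsim Mv(k-1)\ge\Gamma.$$

If $r\le M/10$, put $t_1=22r^2/B$. For $t\le t_1$ we have $x_t\ge M/2$ and $y_t\le d^{-2}$, so (E.12) applies. For the other $t$, let $\tilde K_i$ be the orthonormal Krawtchouk polynomials for $w$. They satisfy
$$(B-2j)\tilde K_i=\gamma_{i+1}\tilde K_{i+1}+\gamma_i\tilde K_{i-1},\qquad\gamma_i=\sqrt{i(B+1-i)}.$$
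Let $g=\sum_{l=1}^r\xi_l\tilde K_{k-l}$, where $\xi_l\propto\sin(\pi l/(r+1))$ and $\sum_l\xi_l^2=1$. Then
$$\sum_j(B-2j)w(j)g(j)^2\ge2\gamma_{k-r}\cos\frac\pi{r+1}\ge\Big(B-\frac{16r^2}B\Big)\Big(1-\frac5{r^2}\Big)\ge B-\frac{21r^2}B.$$
By Markov's inequality, the probability vector $wg^2$ gives mass at least $1/2$ to $[0,t_1]$. Take $P(j)=(g(j)^2+g(B-j)^2)/2$. Then $F_0(t)\ge1/4\ge\Gamma/4$ for $t>t_1$.

*Step 3: conclusion.* The function $F_0$ is nondecreasing and satisfies $F_0(t)+F_0(M-t)=1$. So $F=F_0+G$ satisfies $\Gamma\lesssim F(t)\le3/4$ for $t\le M/2$, and $F(M-t)=1-F(t)$. Thus $F\ge0$ and $1-\max_tF(t)\gtrsim\Gamma$. Lemma 3 gives $\alpha\gtrsim\Gamma$. ∎

## S.6 Proof of Corollary 1

**(a)** Theorem 1 gives $B^*\ge B_W$, and $\alpha\le1/2$ gives $B_W\ge2k$. Fix $\epsilon>0$. For $B\ge(2+\epsilon)k$, a termwise comparison shows that
$$\frac{W(B+1,k)}{W(B,k)}\le\frac B{2(B-k)}\le\frac{2+\epsilon}{2+2\epsilon}<1.$$
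Since $A\le(k+1)W$, Theorem 3(a) gives $B^*\le(1+\epsilon/2)B_W+O_\epsilon(\log 2k)$. Finally, $\log2k\le\log B_W=o(B_W)$.

**(b)** As $\alpha\to0$ we have $B^*\to\infty$. Theorem 3 gives $\kappa_1A(B^*,k)\le\alpha<\kappa_2A(B^*-1,k)$. For fixed $k$ and large $B$, the quantity $A(B,k)$ is within absolute constant factors of $kB^{k-1}2^{-B}/(k-1)!$. Taking logarithms gives first $B^*\sim\log_2(1/\alpha)$ and then the stated formula.

**(c)** If $k\to\infty$ and $r/\sqrt B\to a\ge0$, the global and local central limit theorems give $W\to\mathbb P(N(0,1)>a)$ and $\Gamma\to ae^{-a^2/2}/\sqrt{2\pi}$. Theorem 1 excludes all sufficiently small $a$, and Theorem 3(a) applies for all sufficiently large $a$. ∎

## S.7 Proof of Proposition 2

For the rule (3), the nonzero increments are $s(0)=-s(10)=42/43$ and $s(6)=-s(4)=1/43$. They are odd, so (E.3) holds for $Q=1$ and $Q=x_t^2$. It holds for $Q=x_t$ because $42\cdot10=2\binom{10}6$. The miscoverage at $\Delta=0$ is
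$$2\Big(\frac{42}{43}\cdot\frac1{2048}+\frac1{43}\cdot\frac{1486}{2048}\Big)=\frac{191}{5504}<0.05.$$
After scaling the profile, Lemma 1 and Step 1 of Section S.4 give $B^*(0.05,2)\le11$.

A procedure may ignore some of its inputs, so it remains to exclude $B=10$. Apply Lemmas 2 and 3 with $k=2$, $P=1$ and $Q(t)=(-1+6.9t-1.4t^2)/2$. The resulting values of $F$ are as follows.

| $t$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|---|
| $1024F(t)$ | 0 | 51.5 | 315.2 | 772.4 | 915.2 | 449 | 8 | 201.2 | 694.4 | 970.7 |

They are nonnegative. An interval of order four with ten batches therefore requires $\alpha\ge53.3/1024>0.05$. ∎
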